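# Loss and return of consistency in Bayesian variable selection for linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens to the hierarchical regression model of Posch, Arbeiter and Pilz when more and more irrelevant predictors are supplied and the hyperparameters stay fixed. For Gaussian designs the answer is not monotone in the number $p$ of predictors. With their cubed binomial model prior, the median probability model is consistent for $p$ below roughly $\sqrt n$ and inconsistent from there up to $C_1n^4$. It is consistent again between $C_1n^4$ and $C_2n^4$, and empty beyond. Both constants are explicit. In the second region of consistency, a posterior draw contains order $n$ false predictors and almost interpolates the data. Nevertheless, all inclusion probabilities converge uniformly to the correct values, and the posterior mean is consistent. The same transitions occur for a family of model priors that includes the independent Bernoulli prior.

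## 1. Introduction

Consider the linear model

$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\tag{1}$$

in which only the coefficients indexed by a small set $S$ are nonzero. Bayesian variable selection puts a prior on the active set $A$. The posterior is usually summarized by the inclusion probabilities $\pi_j$ of the predictors. Those with $\pi_j\ge1/2$ form the median probability model (Barbieri and Berger, 2004).

For fixed $p$, standard priors give posteriors that concentrate on $S$ (Fernández et al., 2001; Liang et al., 2008). Without a sufficient multiplicity correction, this fails once $p$ exceeds about $\sqrt n$ (Johnson and Rossell, 2012; Moreno et al., 2015). In higher dimensions it can be restored by priors that penalize large models heavily (Narisetty and He, 2014; Castillo et al., 2015; Yang et al., 2016; Rossell, 2022). How heavy the penalty should be is still debated (Berger et al., 2026; Womack and Taylor-Rodriguez, 2026). In all these consistency results, the inclusion probabilities are correct because the posterior itself concentrates on the true model.

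Posch et al. (2019) proposed a model that leads outside this setting. They use a $g$-prior with a ridge term (Gupta and Ibrahim, 2007; Baragatti and Pommeret, 2012), so that sets with more than $n$ elements are admissible. In their larger examples, each single set of size $k$ receives a weight proportional to the cube of a binomial probability of $k$. Since there are $\binom pk$ such sets, the prior model size grows like $p^{1/4}$ when the binomial mean is held fixed. Adding irrelevant predictors therefore moves the prior from sparse models to saturated ones. Their consistency theorem treats fixed $p$. We ask what the inclusion probabilities do along the whole path.

We show that consistency is first lost and later regained. More generally, let $p=n^{\gamma+o(1)}$ with $\gamma>2$, and let the posterior model size be about $\delta n$ with $0<\delta<1$. For the priors considered here, the median probability model is inconsistent if $\delta<1/\gamma$ and consistent if $\delta>1/\gamma$. A prior that expects far too many predictors can thus succeed where a more moderate one fails. To our knowledge, neither this threshold nor exact recovery from a posterior with order $n$ false positives has been established before.

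The closest work on very large models is Berger et al. (2016). They showed that saturated and singular models have Bayes factor one under extended conventional priors, and they estimated the posterior mass of these models by simulation. For our priors we locate exactly the point at which this mass takes over.

Our results are also a form of benign overfitting (Bartlett et al., 2020). That literature concerns prediction. In particular, Chatterji and Long (2022) give risk lower bounds for sparse interpolators, and LeJeune et al. (2020) show that averaging least squares fits over uniformly drawn subsets acts as regularization. Here the subsets are drawn from a posterior, and the average recovers the support.

Several tools are borrowed. The comparison with a planted model comes from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008; see also Mossel et al., 2023). Combining a moment bound with concentration of measure goes back to Frieze (1990). Related overlap calculations appear in sparse regression codes (Venkataramanan and Tatikonda, 2017) and in regression with a correctly specified sparse prior (Reeves et al., 2019).

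Section 2 gives the model and the two theorems, and Section 3 evaluates the thresholds. The proofs are in the appendices.

## 2. Methodology

### 2.1. Hierarchical representation of the model

Let $A\subseteq\{1,\dots,p\}$ be nonempty and $k=|A|$. The model of Posch et al. (2019) is

$$y\mid\beta,\sigma^2\sim\mathcal N(X\beta,\sigma^2\mathrm I_n),\qquad \beta_{A^c}=0,\tag{2}$$

$$\beta_A\mid A,g,\sigma^2\sim\mathcal N\big(0,(g^{-1}\sigma^{-2}X_A^TX_A+\lambda \mathrm I_k)^{-1}\big),\qquad\lambda=\max(1/k,1/300),\tag{3}$$

$$g\sim \mathrm{IG}(1/2,n/2),\qquad\sigma^2\sim\mathrm{IG}(a,b).\tag{4}$$

We keep the ridge for every $n$ and fix $0<a<1/2$ and $b>0$. Their choice is $a=b=0.001$.

For the active set we consider the family

$$\Pi(A)\propto\binom pk^{r}\Big(\frac{k_*}{p}\Big)^{(r+1)k},\qquad r\ge0.\tag{5}$$

If $k_*\to\infty$ and $k_*=o(p)$, the prior model size is close to $k_*$. The case $r=0$ is the independent Bernoulli prior with inclusion odds $k_*/p$.

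With equal importance weights on the predictors, the prior of Posch et al. is the $r$-th power of the $\mathrm{Bin}(p,\mu/p)$ probability of $k$, where $r=1$ or $r=3$. This is (5) with

$$k_*=p\Big(\frac{\mu}{p-\mu}\Big)^{r/(r+1)}\sim(\mu^rp)^{1/(r+1)}.\tag{6}$$

We denote the posterior by $\pi$ and its mean for $\beta$ by $\hat\beta$, and we put $\pi_j=\pi(j\in A)$. The least squares residual sum of squares of model $A$ is $R_A$.

### 2.2. Model consistency

The entries of $X$ are independent standard normal, so the predictors are centered and standardized in the population. The response follows (1) with coefficient vector $\beta^0$. Its support $S$, of size $s\ge1$, and its nonzero entries are fixed. The errors are i.i.d., independent of $X$, with mean zero and variance $\sigma_0^2>0$. Limits of posterior quantities are in probability as $n\to\infty$. Define

$$I=\frac12\log\Big(1+\frac{\|\beta^0\|^2}{\sigma_0^2}\Big),\qquad J=\frac I{r+1},\qquad\kappa_c=\frac J{1-e^{-J}}>1.\tag{7}$$

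**Theorem 1.** *Consider (2)–(5) with $k_*=o(p)$ and $k_*/n\to\kappa\in(0,\infty]$.*

*(i) Let $\kappa<\kappa_c$, $\log p=o(n)$ and $\log p/\log n\to\gamma\in(1,\infty]$. Then $\delta=\kappa e^{-J}$ is less than one, and for every $\epsilon>0$,*

$$\pi\big(A\supseteq S,\ \big||A|/n-\delta\big|\le\epsilon,\ R_A\le\epsilon n\big)\to1.\tag{8}$$

*(ii) If in addition to the assumptions of (i) $\delta<1/\gamma$, there is $c>0$ such that for every $t<1$,*

$$\liminf\ \mathbb P\big(\pi_j>t\text{ for at least }n^c\text{ indices }j\notin S\big)\ge1/2.\tag{9}$$

*(iii) If in addition to the assumptions of (i) $\delta>1/\gamma$ and $\gamma>2$, then*

$$\min_{j\in S}\pi_j\to1,\qquad\max_{j\notin S}\pi_j\to0,\qquad\|\hat\beta-\beta^0\|\to0.\tag{10}$$

*(iv) If $\kappa>\kappa_c$, then for every $\epsilon>0$,*

$$\pi\big(\big||A|/k_*-1\big|\le\epsilon\big)\to1,\qquad\max_{j}\pi_j\to0,\qquad\|\hat\beta\|\to0.\tag{11}$$

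In case (iii) the posterior probability of the true model tends to zero, yet the median probability model equals $S$ with probability tending to one. At $\kappa_c$ the limit of $|A|/n$ jumps from $J/(e^J-1)<1$ to $\kappa_c>1$, skipping the interpolation point $|A|=n$.

The next theorem answers the question of the introduction.

**Theorem 2.** *Consider (2)–(6) with fixed $\mu>0$ and $r>1$, and let $p\to\infty$. Assume $e^J-1<I$. Then*

$$C_1=\frac{e^I}{\mu^r(r+1)^{r+1}}\quad<\quad C_2=\frac{\kappa_c^{\,r+1}}{\mu^r},$$

*and the following statements hold for every $\epsilon>0$.*

*(i) If $p=o(\sqrt{n/\log n})$, then $\pi(A=S)\to1$.*

*(ii) If $n^{1/2+\epsilon}\le p\le(C_1-\epsilon)n^{r+1}$, then $\liminf\mathbb P(\max_{j\notin S}\pi_j>t)\ge1/2$ for every $t<1$.*

*(iii) If $(C_1+\epsilon)n^{r+1}\le p\le(C_2-\epsilon)n^{r+1}$, then (10) holds.*

*(iv) If $p\ge(C_2+\epsilon)n^{r+1}$, then (11) holds.*

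For $r=3$, the assumption $e^J-1<I$ holds whenever $\|\beta^0\|^2/\sigma_0^2\le10^8$.

Both theorems remain valid for unequal importance weights with bounded ratios, even if these depend on the data. Such weights change the posterior density by a bounded factor, and each conclusion is derived from the vanishing of certain posterior expectations of nonnegative quantities.

### 2.3. Origin of the thresholds

The following explanation is heuristic and is not used in the proofs. Average the marginal likelihood over about $\delta n$ irrelevant columns. A further predictor with partial correlation $c$ then has an effective Bayes factor of about $(1-c^2)^{-(1-\delta)n/2}$. Overfitting thus raises the likelihood ratio to the power $1-\delta$.

A true predictor still gains an exponential factor. The best irrelevant predictor has $nc^2\approx2\log p$ and gains $p^{1-\delta}$, against prior odds of order $n/p$. Its posterior odds are about $np^{-\delta}$, which gives the threshold $\delta=1/\gamma$. The total gain $e^{nI(1-\delta)}$ from the true predictors disappears at $\delta=1$. Its competition with the prior on the model size determines $\kappa_c$.

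## 3. Numerical illustration

Table 1 evaluates the thresholds of Theorem 1 for $\gamma=4$. The entries are values of the formulas, not simulation results.

**Table 1.** Range of $\kappa=\lim k_*/n$ in which (10) holds, and the corresponding posterior model sizes.

| Model prior | $\lVert\beta^0\rVert^2/\sigma_0^2$ | Range of $\kappa$ | Range of $\delta$ |
|---|---|---|---|
| Cubed binomial ($r=3$) | 1 | (0.273, 1.044) | (0.25, 0.957) |
| Cubed binomial ($r=3$) | 25/3 | (0.331, 1.146) | (0.25, 0.867) |
| Cubed binomial ($r=3$) | 99 | (0.445, 1.315) | (0.25, 0.740) |
| Bernoulli ($r=0$) | 1 | (0.354, 1.183) | (0.25, 0.837) |
| Bernoulli ($r=0$) | 25/3 | (0.764, 1.660) | (0.25, 0.543) |

The two simulation studies of Posch et al. use $r=3$ with $(p,\mu)=(100,2.5)$ and $(500,1.75)$. The induced prior modes of $|A|$ are 6 and 7, and the true size is 6. Lowering $\mu$ therefore compensated for the growth in (6). Theorem 2 describes what happens without this adjustment.

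## 4. Conclusion

For the model studied here, correct inclusion probabilities do not require a sparse posterior. A posterior that overfits enough spreads its false positives so evenly that none survives averaging, whereas one that overfits less can become certain of particular false predictors.

Some cases remain open. The recovery result needs $\gamma>2$, which excludes $r=1$ from Theorem 2. The bound $1/2$ in (9) proves inconsistency, but we have not shown that failure has probability tending to one. The boundary cases and correlated designs are not treated. Finally, the theorems concern the exact posterior and make no claim about the cost of sampling from it.

## Appendix A. Proof of Theorem 1

We first locate the posterior by matching upper and lower bounds on its normalizing constant, and then treat the inclusion probabilities. For use in Appendix B, Lemmas 1, 2, 4 and 5 also allow $\kappa=\delta=0$, with $k_*\to\infty$ and $p$ at most polynomial in $n$.

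Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We condition on $(X_S,y)$, so $\mathbb P$ and $\mathbb E$ refer to the inactive columns. Put $Y=\|y\|^2$ and $M=(2\pi eY/n)^{-n/2}$. By the law of large numbers we may assume that $Y/n$ has a positive limit and that

$$\tfrac12\log(Y/R_T)\to I_T\quad(T\subseteq S),\qquad I_S=I,\qquad I_T<I\ \text{ for }T\ne S.$$

Write $v=\sigma^2$, $\tau=gv$, $u=v+\tau$ and $d=\min(k,n)$. Let $\zeta_1\ge\dots\ge\zeta_d$ be the nonzero eigenvalues of $X_A^TX_A$. Without the ridge, the likelihood integrated over $\beta$ is

$$m_0(A\mid g,v)=(2\pi)^{-n/2}u^{-d/2}v^{-(n-d)/2}\exp\Big(-\frac{Y-R_A}{2u}-\frac{R_A}{2v}\Big).\tag{A.1}$$

The actual integrated likelihood $m(A\mid g,v)$ is the Gaussian density in which the $d$ covariance eigenvalues $u$ are replaced by $v+\tau_i$, where $1/\tau_i=1/\tau+\lambda/\zeta_i$. Since $\lambda\le1$,

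$$e^{-Y/(2\zeta_d)}\le\frac{m(A\mid g,v)}{m_0(A\mid g,v)}\le\prod_{i\le d}\Big(\frac{u}{v+\tau_i}\Big)^{1/2}\le\prod_{i\le d}\min\Big(1+\frac\tau{\zeta_i},1+\frac\tau v\Big)^{1/2}.\tag{A.2}$$

Let $m(A)$ and $m_0(A)$ be the integrals with respect to (4). Let $Z$ and $Z_0$ be their averages under $\Pi$, and let $\pi_0$ be the posterior based on $m_0$. Integrating over $v$ gives

$$m_0(A)\propto\int_0^\infty(1+g)^{-d/2}\Big(2b+\frac{Y+gR_A}{1+g}\Big)^{-a-n/2}g^{-3/2}e^{-n/(2g)}\,dg.\tag{A.3}$$

Fix $\epsilon_0\in(0,1)$ with $\delta<1-\epsilon_0$ if $\kappa<\kappa_c$, and with $\kappa>1+\epsilon_0$ otherwise. This is possible because $\kappa_ce^{-J}=J/(e^J-1)<1<\kappa_c$. Call $A$ *regular* if $\zeta_d\ge\epsilon_0^2n/25$.

The smallest singular value of an $n\times k$ Gaussian matrix is below $|\sqrt n-\sqrt k|-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We may therefore assume

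$$\mathbb P(A\text{ is not regular})\le e^{-cn}\quad\text{whenever }|k-n|\ge\epsilon_0n.\tag{A.4}$$

To obtain this conditionally on $X_S$, delete the columns of $S$ when $k>n$. When $k<n$, enlarge $A$ to contain $S$ and $\min(p-s,\lfloor(1-\epsilon_0)n\rfloor)$ inactive columns, and apply Markov's inequality to this one conditional probability.

### A.1. The effect of the ridge

**Lemma 1.** *Under $\pi_0$, given $(A,v)$, the variable $\tau$ is stochastically smaller than $(2nv+Y)/\chi^2_{d+1}$. Moreover, $C^{-1}\le m(A)/m_0(A)\le C$ for all regular $A$.*

*Proof.* By (A.1), the conditional density of $\psi=1/g$ is proportional to $\psi^{(d-1)/2}e^{-H(\psi)}$, where

$$H(\psi)=\frac n2\psi+\frac d2\log(1+\psi)+\frac{Y-R_A}{2v}\frac\psi{1+\psi},\qquad H'\le n+\frac Y{2v}.$$

Its ratio to the density of $\chi^2_{d+1}/(2n+Y/v)$ is nondecreasing. This proves the first claim.

The lower bound on $m/m_0$ follows from (A.2). For the upper bound, restricting to $g,v\in[1,2]$ shows $m_0(A)\ge e^{-Cn}$. The region $v>V$ contributes at most $(2\pi V)^{-n/2}$ to $m(A)$, which is below $m_0(A)$ for a large constant $V$.

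By (A.2) and the first claim, the remaining region contributes at most $m_0(A)$ times

$$\mathbb E\Big(1+\frac x{\chi^2_{d+1}}\Big)^{d/2}=\frac{\mathbb E(\chi_1^2+x)^{d/2}}{\mathbb E(\chi_1^2)^{d/2}}\le\sqrt2e^{x/2}+\frac1{\mathbb P(\chi^2_1>2x)},$$

where $x$ is a constant. For the last inequality, shift the integration variable by $x$ on $\{\chi_1^2\ge x\}$, and bound the integrand by $(2x)^{d/2}$ elsewhere. $\square$

### A.2. The upper bound

**Lemma 2.** *Let $T=A\cap S$. Uniformly in $A$, $g$ and $v$,*

$$\mathbb E\,m(A\mid g,v)\le M\,(Y/R_T)^{(n-d)/2}\,e^{Cn^{2/3}}(1+1/v)^{s+1}.\tag{A.5}$$

*If the expectation is restricted to the event that $A$ is not regular, the bound may be multiplied by the square root of the probability of that event. The same statements hold for $m_0$.*

*Proof.* Put $U=n^{1/3}$, and let $\bar m$ be (A.1) with $u$ replaced by $\bar u=v+\min(\tau,U)$. Then

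$$m(A\mid g,v)\le e^{Y/(2U)}\,\bar m\prod_{i\le d}\min(1+U/\zeta_i,\,1+U/v)^{1/2}.$$

For $\tau\le U$ this follows from (A.2). For $\tau>U$, discard the part of the Gaussian exponent that belongs to the column space and use that $\tau_i$ increases with $\tau$. The same bound holds for $m_0$.

Let $W$ consist of $h=\min(|A\setminus S|,n-2)$ inactive columns of $X_A$, and put $\Delta=\det(\mathrm I+U(W^TW)^{-1})$. Since $d-h\le s+2$, interlacing bounds the product above by $(1+U/v)^{(s+2)/2}\Delta^{1/2}$. Expanding in principal minors and using the Bartlett decomposition,

$$\mathbb E\Delta=\sum_{\ell=0}^{h}\binom h\ell U^\ell\prod_{i=1}^\ell\frac1{n-h+i-2}\le\sum_{\ell\ge0}\frac{(nU)^\ell}{\ell!^2}\le e^{2n^{2/3}}.$$

Apply to the inactive columns a uniform orthogonal transformation that fixes the span of $X_T$. This preserves their law and leaves $X_A^TX_A$ unchanged, while making the rest of the column space uniform. Hence $\rho=R_A/R_T$, and so $\bar m$, is independent of $X_A^TX_A$. By the Cauchy–Schwarz inequality, both claims now reduce to a bound on $\mathbb E\bar m$.

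Put $n'=n-|T|$ and $v'=vY/R_T$. Since $Y-R_A\ge Y(1-\rho)$,

$$\bar m\le(2\pi v)^{-|T|/2}\Big(\frac Y{R_T}\Big)^{(n-d)/2}\cdot\frac{\exp\{-Y(1-\rho)/(2\bar u)-Y\rho/(2v')\}}{(2\pi)^{n'/2}\,\bar u^{(d-|T|)/2}\,v'^{(n-d)/2}}.$$

The expectation of the last fraction is the rotational average of a centered Gaussian density on $\mathbb R^{n'}$, evaluated at radius $\sqrt Y$. This average is a scale mixture of isotropic Gaussian densities, because the length and direction of a standard Gaussian vector are independent. It is therefore at most $(2\pi eY/n')^{-n'/2}\le CM$. $\square$

### A.3. A planted model

Put $N=n-s$ and $p'=p-s$. Project the inactive columns on the orthogonal complement of the span of $X_S$, identified with $\mathbb R^N$. For $B\subseteq S^c$ and a unit vector $f$, let $\rho_B(f)$ be the squared distance of $f$ from the span of the projected columns in $B$. Let $w$ be the normalized projection of $y$, and put $\rho_B=\rho_B(w)=R_{S\cup B}/R_S$.

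For $|B|=h<N$ we have $\rho_B\sim\mathrm{Beta}((N-h)/2,h/2)$. Its distribution function $G$ satisfies

$$G(t)\propto t^{(N-h)/2}\int_0^1z^{(N-h)/2-1}(1-tz)_+^{h/2-1}dz\qquad(t>0,\ h>2).\tag{A.6}$$

For a bounded nonincreasing $F\ge0$ with positive mean, define

$$L=\binom{p'}h^{-1}\sum_{|B|=h}\frac{F(\rho_B)}{\mathbb EF(\rho_B)}.$$

Let $L_j$ be the part of this sum with $j\in B$.

**Lemma 3.** *Let $h/n\to x\in(0,1)$ and $\gamma>1$.*

*(a) For fixed $0<t<t'<1$, w.h.p. at least a fraction $G(t)/4$ of the sets $B$ of size $h$ satisfy $\rho_B\le t'$.*

*(b) Suppose $\gamma>2$, $x>1/\gamma$, and $F=F_n$ satisfies $F(0)\le e^{Cn}F(1/n)$. Then $\mathbb E|L-1|\to0$ and $\mathbb E\max_jL_j\to0$.*

*Proof.* By rotation invariance we may take $w$ uniform on the sphere and independent of the columns. Choose a uniform set $B_0$ of size $h$ and define

$$d\mathbb Q=\frac{F(\rho_{B_0})}{\mathbb EF(\rho_{B_0})}\,d\mathbb P.$$

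Under $\mathbb Q$, the columns and $w$ have density $L$ relative to $\mathbb P$. Let $L^\circ$ be the part of $L$ from sets that meet $B_0$. Then

$$\mathbb E_{\mathbb Q}(L-L^\circ)\le1,\qquad\mathbb E_{\mathbb Q}(1/L)\le1.\tag{A.7}$$

Take fixed $\alpha\in(0,1]$ and $\eta\in(0,1/2)$ with $\alpha(N-h)\le(1-2\eta)h$. We claim that

$$\mathbb E_{\mathbb Q}\big[(L^\circ)^\alpha\mid\rho_{B_0}=\rho\big]\le\sum_{\ell=1}^h\binom h\ell\big\{C(h/p')^\alpha\big\}^\ell\rho^{-(\ell/2)\mathbf 1\{\ell>\eta h\}}.\tag{A.8}$$

Condition on $B_0$, its columns and $w$. If $B\cap B_0=D$ with $|D|=\ell$, then $\rho_B/\rho_D$ has law $\mathrm{Beta}((N-h)/2,(h-\ell)/2)$, and equals one if $\ell=h$. This law is stochastically larger than $G$. By (A.6), the conditional probability of $\rho_B\le t$ is thus at most

$$G(t/\rho_D)\le\rho_D^{-(N-h)/2}G(t).$$

As $F$ is a mixture of indicators of intervals starting at zero, the conditional mean of $F(\rho_B)/\mathbb EF(\rho_B)$ is at most $\rho_D^{-(N-h)/2}$. The fraction of sets containing $D$ is at most $(h/p')^\ell$. Jensen's inequality and subadditivity of $z^\alpha$ bound the conditional mean of $(L^\circ)^\alpha$ by

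$$\sum_{\emptyset\ne D\subseteq B_0}(h/p')^{\alpha|D|}\rho_D^{-(1-2\eta)h/2}.$$

Given $\rho_{B_0}=\rho$ and the columns, the projection of $w$ on the span of $B_0$ has uniform direction. Hence

$$\rho_D=\rho+(1-\rho)\vartheta\ge\max(\rho,\vartheta),\qquad\vartheta\sim\mathrm{Beta}((h-\ell)/2,\ell/2).$$

For $\ell\le\eta h$,

$$\mathbb E\vartheta^{-(1-2\eta)h/2}=\frac{\Gamma(h/2)\,\Gamma(\eta h-\ell/2)}{\Gamma(h/2-\ell/2)\,\Gamma(\eta h)}\le C^\ell,$$

because $(\log\Gamma)'$ varies by a bounded amount on $[\eta h/2,h/2]$. For $\eta h<\ell<h$ we use

$$\rho_D^{-(1-2\eta)h/2}\le\rho^{-\ell/2}\vartheta^{-(1-2\eta)(h-\ell)/2}.$$

The beta integral bounds the mean of the last factor by $2^{h/2}/(2\eta)\le C^\ell$. For $\ell=h$ that factor is absent. This proves (A.8).

*(a)* Take $F=\mathbf 1_{[0,t]}$, $\eta=1/4$ and $\alpha$ small. By (A.6), $\mathbb Q(\rho_{B_0}\ge t_0)\to1$ for a small constant $t_0$. For $\rho\ge t_0$, the right side of (A.8) is at most $\{1+C(h/p')^\alpha\}^h=e^{o(n)}$. With (A.7), there is $\epsilon_n\to0$ such that $\mathbb Q(L>e^{\epsilon_nn})\to0$.

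For every value of the columns, $L$ averages to one over $w$. So the columns have the same law under $\mathbb P$ and $\mathbb Q$, and given the columns, $\mathbb Q(L<1/4)\le1/4$. Thus w.h.p. over the columns, $\{1/4\le L\le e^{\epsilon_nn}\}$ has conditional $\mathbb Q$-probability at least $1/2$. The set $\{w:L\ge1/4\}$ then has uniform measure at least $e^{-\epsilon_nn}/2$.

By Lévy's concentration inequality (Ledoux, 2001), a neighborhood of fixed radius of a subset of the sphere of measure $e^{-o(N)}$ has measure tending to one. Take the radius $\sqrt{t'}-\sqrt t$. The claim follows because each $\sqrt{\rho_B(\cdot)}$ is 1-Lipschitz.

*(b)* The assumptions allow us to choose $\alpha\le1$ with

$$\frac1{\gamma-1}<\alpha<\frac x{1-x},$$

and then an admissible $\eta$. In particular $(h/p')^\alpha\le n^{-1-c}$. By (A.6),

$$\mathbb Q(\rho_{B_0}<n^{-2})\le\frac{F(0)G(n^{-2})}{F(1/n)G(1/n)}\le e^{Cn}n^{-(N-h)/2}\to0.$$

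For $\rho\ge n^{-2}$, the $\ell$-th term of (A.8) is at most $(Cn^{-c})^\ell$. Here we use $\binom h\ell\le n^\ell$ for $\ell\le\eta h$ and $\binom h\ell\le2^{\ell/\eta}$ otherwise. Hence $L^\circ\to0$ in $\mathbb Q$-probability.

Since $(1-1/L)_+^2\le\min(1,L+1/L-2)$, the bounds (A.7) give

$$\mathbb E_{\mathbb Q}(1-1/L)_+^2\le\epsilon+3\,\mathbb Q(L^\circ>\epsilon)$$

for every $\epsilon>0$. Thus $\mathbb E|L-1|=2\mathbb E_{\mathbb Q}(1-1/L)_+\to0$.

Finally, given the columns and $w$, the $\mathbb Q$-law of $B_0$ is proportional to $F(\rho_B)$. The conditional mean of $L^\circ/L$ is the probability that two independent draws from this law intersect, which is at least $\max_j(L_j/L)^2$. Therefore

$$\mathbb E\max_jL_j=\mathbb E_{\mathbb Q}\max_j(L_j/L)\le\{\mathbb E_{\mathbb Q}(L^\circ/L)\}^{1/2}\to0,$$

because $L^\circ/L\le1$ and $1/L$ is tight under $\mathbb Q$. $\square$

### A.4. The lower bound and the location of the posterior

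Fix a large constant $V$. For small $\epsilon>0$, let $\mathcal G$ be the set of $(A,g,v)$ such that $A$ is regular, $g\ge1/\epsilon$, $1/(\epsilon n)\le v\le V$, and

- $A\supseteq S$ and $|k/n-\delta|\le\epsilon$, if $\kappa<\kappa_c$;
- $|k/k_*-1|\le\epsilon$, if $\kappa>\kappa_c$.

**Lemma 4.** *W.h.p. the integral of $1+1/v$ over $\mathcal G^c$ is at most $e^{-cn}$ under both $\pi$ and $\pi_0$. Moreover, w.h.p. every family $\mathcal E$ of models satisfies*

$$\pi(A\in\mathcal E)\le C\pi_0(A\in\mathcal E)+e^{-cn}.\tag{A.9}$$

*Proof.* The prior probability of size $k$ is proportional to $\{\binom pk(k_*/p)^k\}^{r+1}$. It is therefore at most $e^{o(k_*)}$ times the $(r+1)$-th power of the $\mathrm{Poisson}(k_*)$ probability of $k$, with a matching lower bound for $k=O(k_*)$. For $0<\kappa<\infty$, the prior rate function of $k/n$ is thus

$$\Lambda(x)=(r+1)\{x\log(x/\kappa)-x+\kappa\}.$$

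By Lemma 2, sizes near $xn$ contribute at most $Me^{n\Phi(x)+o(n)}$ to $\mathbb EZ$ and $\mathbb EZ_0$, where

$$\Phi(x)=\max\{-\Lambda(x),\ -\Lambda(x)+I(1-x)\}.$$

The first function has maximum $0$ at $\kappa$. The second has maximum $(r+1)\{J-\kappa(1-e^{-J})\}$ at $\delta$. So $\Phi$ has the unique maximizer $\delta$ if $\kappa<\kappa_c$, and $\kappa$ if $\kappa>\kappa_c$. Let $\Phi^*$ be the maximum.

For $\kappa=0$ put $\Phi^*=I$, and for $\kappa=\infty$ put $\Phi^*=0$. In these two cases the sizes excluded from $\mathcal G$ have superexponentially small prior probability.

Each way of leaving $\mathcal G$ costs an exponential factor:

- For the excluded sizes, this was just shown.
- For $A\not\supseteq S$ when $\kappa<\kappa_c$, it follows from $I_T<I$ and $\delta<1$.
- For irregular sets, it follows from (A.4) and Lemma 2.
- The events $g<1/\epsilon$ and $v<1/(\epsilon n)$ have prior probability at most $e^{-cn}$. Since $1/v$ has all prior moments, the Cauchy–Schwarz inequality applies to (A.5).
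- The region $v>V$ contributes at most $2(2\pi V)^{-n/2}$.

By Markov's inequality, w.h.p. the unnormalized integral of $1+1/v$ over $\mathcal G^c$ is at most $Me^{n\Phi^*-cn}$, for both likelihoods. We next show that w.h.p.

$$Z_0\ge Me^{n\Phi^*-o(n)}.\tag{A.10}$$

Below, "near" means within a factor $1+1/n$.

If $\kappa>\kappa_c$, restrict to $k\ge n$, $g\in[\sqrt n,2\sqrt n]$ and $u$ near $Y/n$. If $\kappa=0$, restrict to $A=S$, $g\in[n,2n]$ and $v$ near $R_S/n$. In both cases the prior mass is $e^{-o(n)}$, and (A.1) gives (A.10).

If $0<\kappa<\kappa_c$, take $k=\lfloor\delta n\rfloor$, a small $t>0$ and $t'=t(1+t)$. Restrict to $u$ near $Y/k$ and $v$ near $t'R_S/(n-k)$. There $1/g=O(t)$, so the prior mass is at least $e^{-Ctn}$. For $|B|=k-s$ and $\rho_B\le t'$, formula (A.1) gives

$$m_0(S\cup B)\ge Me^{nI(1-\delta)}\,\delta^{k/2}\{(1-\delta)/t'\}^{(n-k)/2}e^{-Ctn-o(n)}.$$

Stirling's formula gives

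$$G(t)\ge\delta^{-k/2}\{t/(1-\delta)\}^{(n-k)/2}e^{-Ctn-o(n)}.$$

The sets of size $k$ containing $S$ have prior mass at least $p^{-s}e^{-n\Lambda(\delta)-o(n)}$, and $\log p=o(n)$. Lemma 3(a) now yields $Z_0\ge Me^{n\Phi^*-Ctn-o(n)}$. Letting $t\to0$ proves (A.10).

The claim for $\pi_0$ follows. In particular, regular sets carry at least half of $Z_0$, so $Z\ge cZ_0$ by Lemma 1. This gives the claim for $\pi$. Another application of Lemma 1 gives (A.9). $\square$

### A.5. Proof of parts (i), (iii) and (iv)

*Part (i).* By Lemma 4, only the statement on $R_A$ remains, and it suffices to prove it under $\pi_0$. Given $(A,g)$, the variable $1/v$ is gamma distributed with shape $a+n/2$ and rate at least $R_A/2$. Hence $R_A/(nv)$ is bounded in probability. By Lemma 1, so is $\tau$. Since $v=\tau/g$ and $g\to\infty$ in posterior probability, (8) follows.

*Inclusion probabilities in part (iii).* The claim for $j\in S$ follows from (8). For $|B|=h$ write $m_0(S\cup B)=F_h(\rho_B)$. By (A.3), $F_h$ is nonincreasing, and

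$$F_h(0)/F_h(1/n)\le\{1+R_S/(2bn)\}^{a+n/2}\le e^{Cn}.$$

Choose $\epsilon$ with $\delta-\epsilon>1/\gamma$ and $\delta+\epsilon<1$. Lemma 3(b) holds uniformly over the sizes permitted by $\mathcal G$, as one sees by passing to subsequences.

Condition $\pi_0$ on $A\supseteq S$ and on these sizes. The inclusion probability of $j\notin S$ becomes

$$\frac{\sum_hc_hL_j^{(h)}}{\sum_hc_hL^{(h)}},$$

where the $c_h\ge0$ sum to one and do not depend on the inactive columns. The denominator tends to one, and the maximum over $j$ of the numerator tends to zero in mean. Lemma 4 and (A.9) give $\max_{j\notin S}\pi_j\to0$.

*Inclusion probabilities in part (iv).* The claim on $|A|$ is part of Lemma 4. For $k\ge n$, $m_0(A)$ does not depend on $A$. Hence $\pi_0(j\in A)\le(1+\epsilon)k_*/p+o(1)$ uniformly in $j$, and (A.9) applies.

*Posterior means.* Given $(A,g,v)$, the posterior mean of $\beta_A$ is

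$$\tilde\beta=\{(1+1/g)X_A^TX_A+\lambda v\mathrm I\}^{-1}X_A^Ty,$$

which we extend by zeros. On $\mathcal G$ we have $\|\tilde\beta\|^2\le Y/\zeta_d\le C$. Everywhere, $\|\tilde\beta\|^2\le Y/(4\lambda v)$. By Lemma 4, the posterior mean of $\|\tilde\beta\|^2$ is bounded, and $\mathcal G^c$ contributes $o(1)$ to it. For any index set $\mathcal J$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in\mathcal J}\hat\beta_j^2\le C\max_{j\in\mathcal J}\pi_j.$$

This completes (iv) and settles the inactive coordinates in (iii).

For the active coordinates, let $A=S\cup B$, and let $\check\beta$ be the least squares estimate in this model. On $\mathcal G$, $\|\tilde\beta-\check\beta\|\le C(\epsilon+1/n)$, and

$$\check\beta_S=(X_S^TX_S)^{-1}X_S^T(y-X_B\check\beta_B).$$

Both $\check\beta_B$ and the law of $B$ under $\pi_0(\cdot\mid A\supseteq S)$ depend on the inactive columns only through their projections on $\mathbb R^N$. Given these, the component of $X_B\check\beta_B$ in the span of $X_S$ has squared norm distributed as $\|\check\beta_B\|^2\chi^2_s$.

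The $\pi_0$-probability that this chi-square factor exceeds $\sqrt n$ therefore tends to zero. By (A.9), so does its $\pi$-probability. On the rest of $\mathcal G$,

$$\check\beta_S=(X_S^TX_S)^{-1}X_S^Ty+O(n^{-1/4})=\beta_S^0+o(1).$$

Letting $\epsilon\to0$ proves (10).

### A.6. Proof of part (ii)

**Lemma 5.** *Let $\kappa<\kappa_c$ and $p=n^{\gamma+o(1)}$ with $0<\gamma<\infty$, where $\gamma>1$ if $\kappa>0$. Suppose there are $c_1>0$ and deterministic sets $\mathcal K\subseteq[1,p/2]$ with $\pi_0(|A|\in\mathcal K)\to1$ and*

$$k_*^{r+1}k^{1/2-r}n^{-1/2}p^{-k/n}\ge n^{c_1}\qquad(k\in\mathcal K).\tag{A.11}$$

*Then (9) holds.*

*Proof.* We show that including a well-correlated inactive predictor multiplies the total weight by a power of $n$, at the price of turning the residual direction $w$. By symmetry, this turn is harmless at least half of the time.

*Choice of the predictor.* Let $\epsilon$ be small and $c_0^2=2(1-\epsilon)(\log p)/n$. Let $\mathcal T$ be the set of $j\notin S$ whose normalized projected column $x$ satisfies $c_0\le\langle x,w\rangle\le2c_0$. Then $|\mathcal T|$ is binomial with mean $p^{\epsilon+o(1)}$.

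Choose $j\notin S$ uniformly and condition on $j\in\mathcal T$. The data now have density $|\mathcal T|/\mathbb E|\mathcal T|$, which tends to one in $L^1$. All w.h.p. statements therefore persist. Given the data, $j$ is uniform on $\mathcal T$. Given $j$ and its column, the other inactive columns are still independent standard Gaussian.

*Change of variables.* Put $\phi=1/u$ and $z=1/v-\phi$, so that $g=z/\phi$. For $k<n$, the unnormalized $\pi_0$-density of $(A,\phi,z)$ is $\Pi(A)q_k(\phi,z)e^{-zR_A/2}$, where

$$q_k(\phi,z)=\phi^{(k-1)/2}(z+\phi)^{a+(n-k)/2}z^{-3/2}\exp\Big\{-\frac{\phi Y}2-b(z+\phi)-\frac{n\phi}{2z}\Big\}.$$

Let $\Omega$ be the set of $(k,\phi,z)$ with

$$k\in\mathcal K,\qquad k\le(1-\epsilon_0)n,\qquad\phi/\epsilon\le z\le\epsilon n,\qquad\phi\ge k/(n\log n).$$

By Lemmas 1 and 4, $\pi_0(A\supseteq S,\ \Omega)\to1$. For a unit vector $f$ define

$$\mathcal Z(f)=\sum_{B\subseteq S^c\setminus\{j\}}\Pi(S\cup B)\iint\mathbf 1_\Omega\,q_k(\phi,z)\,e^{-zR_S\rho_B(f)/2}\,d\phi\,dz,\qquad k=s+|B|.$$

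Let $\mathcal Z'(f)$ be the part of this sum with $\rho_B(x)\ge\epsilon_0/2$, where $x$ now belongs to $j$. Let $Z^{(j)}$ be the total unnormalized weight of all models containing $j$. Then

$$\pi_0(j\notin A)\le\mathcal Z(w)/Z^{(j)}+o_P(1).\tag{A.12}$$

*The gain from including $j$.* Let $\xi$ be independent and uniform on $[c_0,c_0+n^{-1/2}]$. Put

$$w_\xi=\frac{w-\xi x}{\|w-\xi x\|},\qquad\eta=c_0^2-\frac1n,\qquad z'=\frac z{1-\eta}.$$

Then $\|w-\xi x\|^2\le1-2\xi c_0+\xi^2\le1-\eta$.

As a function of real $\xi$, the squared distance of $w-\xi x$ from the span of $B$ equals $\rho_{B\cup\{j\}}+\rho_B(x)(\xi-\xi_B)^2$ for some $\xi_B$. Evaluating the corresponding Gaussian integral, and then restricting it to the range of $\xi$, gives

$$e^{-z'R_S\rho_{B\cup\{j\}}/2}\ge\Big(\frac{z'R_S\rho_B(x)}{2\pi n}\Big)^{1/2}\mathbb E_\xi\,e^{-zR_S\rho_B(w_\xi)/2}.$$

On $\Omega$, the definition of $q_k$ gives

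$$\frac{\sqrt{z'}\,q_{k+1}(\phi,z')}{q_k(\phi,z)}\frac{dz'}{dz}\ge\frac{\sqrt\phi}2\{1+(1-\epsilon)\eta\}^{(n-k)/2}e^{-2b\epsilon n\eta}\ge\sqrt{k/n}\;p^{1-k/n-C\epsilon}.$$

By (5), $\Pi(A\cup\{j\})/\Pi(A)\ge ck_*^{r+1}/(pk^r)$ for $k\le p/2$. Multiply these three bounds, integrate, and sum over $B$. For small $\epsilon$, condition (A.11) yields

$$Z^{(j)}\ge n^{c_1/2}\,\mathbb E_\xi\mathcal Z'(w_\xi).\tag{A.13}$$

*Symmetry.* We use three facts.

First, Markov's inequality shows that w.h.p. $\mathcal Z'(w_\xi)\le(\log n)\,\mathbb E_\xi\mathcal Z'(w_\xi)$.

Second, w.h.p. $\mathcal Z'(w_\xi)\ge\mathcal Z(w_\xi)/2$. To see this, condition on $(x,\xi)$ and apply to the other columns a uniform orthogonal transformation fixing $w_\xi$. Every summand of $\mathcal Z(w_\xi)$ is unchanged. Since $\langle x,w_\xi\rangle=o(1)$, the value $\rho_B(x)$ is at least $1-o(1)$ times a $\mathrm{Beta}((N-1-|B|)/2,|B|/2)$ variable that is independent of these summands. It exceeds $\epsilon_0/2$ with probability $1-o(1)$, uniformly in $B$. Hence $\mathbb E\{1-\mathcal Z'(w_\xi)/\mathcal Z(w_\xi)\}\to0$.

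Third, given $(x,\xi)$, the reflection exchanging $w$ and $w_\xi$ preserves the law of the other columns. Thus $\mathbb P(\mathcal Z(w_\xi)\ge\mathcal Z(w))\ge1/2$.

Together with (A.13), these facts show that $Z^{(j)}\ge n^{c_1/2}\mathcal Z(w)/(2\log n)$ with probability at least $1/2-o(1)$. By (A.12) and (A.9), the expected fraction of $j\in\mathcal T$ with $\pi_j>t$ is at least $1/2-o(1)$. So with probability at least $1/2-o(1)$, there are at least $|\mathcal T|^{1/2}\ge n^c$ such indices. $\square$

Under the assumptions of part (ii), take $\mathcal K=\{k:|k/n-\delta|\le\epsilon'\}$ with $\epsilon'$ small. The left side of (A.11) is at least $n^{1-\gamma(\delta+\epsilon')-o(1)}$. Since $\gamma\delta<1$, Lemma 5 applies. This proves Theorem 1. $\square$

## Appendix B. Proof of Theorem 2

By passing to subsequences, we may assume that $k_*/n\to\kappa\in[0,\infty]$ and that $\log p/\log n\to\gamma$. By (6), $\kappa^{r+1}=\lim\mu^rp/n^{r+1}$. If $0<\kappa<\infty$, then $\gamma=r+1>2$.

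The constants $C_1$ and $C_2$ correspond to $\kappa=e^J/(r+1)$ and $\kappa=\kappa_c$. The first value is smaller exactly when $e^J-1<I$. Theorem 1 therefore covers every case with $\kappa>0$.

Let $\kappa=0$. By Lemma 4, it suffices to consider $A=S\cup B$ with $k=s+h\le n/2$. Put $\varrho_A=(R_A+2b)/(Y+2b)$ and $\nu_k=a+(n-k-1)/2$. Up to a common factor, (A.3) equals

$$\int_0^\infty g^{-3/2}e^{-n/(2g)}(1+g)^{a+(n-k)/2}(1+g\varrho_A)^{-a-n/2}\,dg.$$

As in the appendix of Posch et al. (2019), the inequality $1+g\le ge^{1/g}$ bounds this by

$$\mathrm B\Big(\nu_k,\frac{k+1}2\Big)\varrho_A^{-\nu_k}\le\Gamma\Big(\frac{k+1}2\Big)\nu_k^{-(k+1)/2}\varrho_A^{-\nu_k}.$$

For $A=S$, restricting to $g\in[n,2n]$ gives the lower bound $cn^{-(s+1)/2}\varrho_S^{-a-n/2}$. Since $\varrho_S\le1$ and $\varrho_S/\varrho_A\le1/\rho_B$, we obtain for $h\ge1$

$$m_0(S\cup B)/m_0(S)\le(Ch/n)^{h/2}\rho_B^{-\nu_k}.\tag{B.1}$$

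The product of $1-\rho_B$ and an independent $\chi^2_N$ variable is $\chi^2_h$. Jensen's inequality therefore gives $\mathbb Ee^{N(1-\rho_B)/4}\le2^{h/2}$. As $p$ is polynomial in $n$, a union bound shows that w.h.p. all $B$ satisfy

$$1-\rho_B\le x_h:=\min(1,Ch\log n/n).$$

Using $a<1/2$,

$$\mathbb E\big[\rho_B^{-\nu_k};\,1-\rho_B\le x_h\big]\le\frac{(n/2)^{h/2}}{\Gamma(h/2)}\int_0^{x_h}z^{h/2-1}(1-z)^{-1/2-a}dz\le(C\log n)^{h/2}.\tag{B.2}$$

There are at most $(ep/h)^h$ sets $B$ of size $h$. By (5) and (6), $\Pi(S\cup B)/\Pi(S)\le(C/h)^{rh}$. Hence, on the event above, the expected $\pi_0$-odds of all these models against $S$ are at most

$$\Big(\frac{Cp\sqrt{\log n}}{h^{r+1/2}\sqrt n}\Big)^h.\tag{B.3}$$

In case (i), the sum of (B.3) over $h\ge1$ tends to zero, and (A.9) gives $\pi(A=S)\to1$.

In case (ii), we have $\gamma>1/2$. Put $\chi=(\gamma-1/2)/(r+1/2)$, so that $0<\chi<\gamma$. By (B.3) and Lemma 4, for every small $\epsilon'>0$ the model size under $\pi_0$ concentrates on

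$$\mathcal K=\{k:1\le k\le\min(\epsilon'n,\,n^{\chi+\epsilon'})\}.$$

On this set the left side of (A.11) is at least

$$n^{\gamma-1/2-(r-1/2)(\chi+\epsilon')-\gamma\epsilon'-o(1)}=n^{\chi-O(\epsilon')}.$$

Lemma 5 applies, which completes the proof. $\square$
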